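# Robust variances with breakdown point one half determine continuous unimodal distributions up to translation and reflection

Claude

*Autonomous unpublished manuscript*

**Central moments may not exist, may fail to determine the distribution, and are destroyed by arbitrarily little contamination. Here, one sequence of kernel quantiles is shown to avoid all three defects for continuous unimodal distributions. Let $v_n$ be the $2^{-n}$ quantile of the sample variance of $n$ independent observations. The sequence $v_2,v_3,\ldots$ always exists, and at every continuous distribution it has breakdown point $1/2$, uniformly in $n$. If a continuous unimodal distribution shares infinitely many terms with any distribution that has a density, the two agree up to translation and reflection. No finite set of terms has this property. For a density that is not unimodal, the same conclusion holds at every sufficiently small breakdown point. It is also proved that every central moment kernel distribution of a continuous unimodal distribution is unimodal with mode zero.**

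moment problem | breakdown point | unimodal | kernel distribution | $U$-quantiles

It has been known since Stieltjes that moments need not determine a distribution. In 1963, Heyde (2) showed that multiplying the standard lognormal density by $1+\delta\sin(2\pi\log x)$, $|\delta|\le1$, changes none of its moments. For small $\delta$ the product is still unimodal. Hosking's $L$-moments (3) determine every distribution with a finite mean, and trimmed $L$-moments (4, 5) weaken that requirement. As functionals, however, they have breakdown point zero.

Lee (1) proposed keeping the $U$-statistic kernel $\psi_k$ of the $k$th central moment and replacing its expectation by a robust location measure of the *kernel distribution*, the law of $\psi_k(X_1,\ldots,X_k)$. The most robust choice considered there, the median, has breakdown point $1-2^{-1/k}$. The recent median-based system of Elamir (6) has breakdown point $1/(2k-2)$ at order $k$. In both systems robustness disappears as the order grows, and neither appears to be known to determine the distribution.

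Lee's article starts from the difficulty that trimming discards information. This is certainly so for quantiles of the observations, since those with breakdown point above $\epsilon$ ignore the shape of the two tails of mass $\epsilon$. The purpose of this paper is to show that quantiles of kernel distributions behave differently.

Let $X_1,X_2,\ldots$ be independent with distribution $F$. For $n\ge2$ put

$$S_n=\sum_{i=1}^n(X_i-\bar X)^2,\qquad V_n=\frac{S_n}{n-1}=\binom n2^{-1}\sum_{i<j}\psi_2(X_i,X_j),$$

where $\psi_2(x,y)=\frac12(x-y)^2$. For $0<\epsilon<1$, define the *robust variance of degree $n$* by

$$v_{n,\epsilon}(F):=\inf\{v:P(V_n\le v)\ge(1-\epsilon)^n\}.$$

The level $(1-\epsilon)^n$ inverts the breakdown formula of (1, Theorem F.1), so that the breakdown point does not depend on $n$. Up to a constant, $\sqrt{v_{2,1/2}}$ is the scale functional $Q$ of Rousseeuw and Croux (7). Kernel quantiles go back to Bickel and Lehmann (8) and Serfling (9), and Rousseeuw and Croux (10) considered high breakdown versions of higher degree. The new result concerns the sequence as a whole.

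Call $G$ *equivalent* to $F$ if it is the law of $\pm X_1+\mu$ for some sign and some constant $\mu$. A continuous unimodal distribution is one with a density that is nondecreasing up to some point and nonincreasing after it.

**Theorem 1.** *Let $F$ have a density, and assume one of the following:*

*(a) $F$ is unimodal and $0<\epsilon<1$;*

*(b) $0<\epsilon<\epsilon_0(F)$, for a certain positive number $\epsilon_0(F)$.*

*If $G$ has a density and $v_{n,\epsilon}(G)=v_{n,\epsilon}(F)$ for infinitely many $n$, then $G$ is equivalent to $F$.*

No moment, smoothness or symmetry condition is imposed, and $G$ need not be unimodal. With $\epsilon=1/2$, case (a) covers the Weibull, gamma, Pareto, lognormal and generalized Gaussian families studied in (1), as well as the Cauchy distribution. The sequence therefore fixes which moments of $F$ exist. Among those that exist, it fixes the even central moments, and it fixes the odd central moments and the difference between mean and median up to one common sign.

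The closest earlier characterizations are those of Ruben (11) and Bondesson (12), who identified the normal law from the entire distribution of the sample variance at two sample sizes; see (13) for the history. Theorem 1 needs infinitely many sample sizes, but only one number from each.

> **Significance Statement**
>
> Robust descriptive statistics are often thought to gain stability by giving up information about the tails. This article exhibits a natural sequence of measures of spread that withstands any contamination below one half. Among all distributions with a density, it still identifies each unimodal one, tails included, up to translation and reflection.

## Background and Main Results

**A. Shape of the kernel distributions.** In 1954, Hodges and Lehmann (14) proved that $X_1-X_2$ is unimodal when $F$ is. Lee (1) argued heuristically that the law of $\psi_k$ should be approximately unimodal, with mode near zero, for $k>2$. The later version (15) leaves the claim in that form. It is in fact exactly true. The proof shows that the differences of the observations are star unimodal in the sense of Olshen and Savage (16).

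**Theorem A.1.** *Let $F$ be continuous and unimodal. Let $\psi:\mathbb R^n\to\mathbb R$, $n\ge2$, be measurable, invariant under a common translation of its arguments, and positively homogeneous of degree $k\ge n-1$. Then $\psi(X_1,\ldots,X_n)$ is unimodal with mode zero. In particular, this holds for every central moment kernel $\psi_k$.*

*Proof.* Let $f$ be the density. The sets $\{f>s\}$, $s>0$, are nested bounded intervals; write $\alpha(s),\beta(s)$ for the endpoints of the nonempty ones. Put $y_1=0$. The vector $(X_2-X_1,\ldots,X_n-X_1)$ has density

$$g(y)=\int\prod_{i=1}^nf(x+y_i)\,dx=\int\Big[\min_i(\beta(s_i)-y_i)-\max_i(\alpha(s_i)-y_i)\Big]_+ds_1\cdots ds_n .$$

The expression inside the brackets is concave in $y$ and never exceeds the length of the shortest interval. It equals that length at $y=0$, because the intervals are nested. Hence $g(ry)$ is nonincreasing in $r\ge0$.

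Regard $\psi$ as a function of $y\in\mathbb R^{n-1}$. In polar coordinates $y=r\omega$, with $\rho=r^{n-1}$,

$$P(0<\psi\le t)=\frac1{n-1}\int_{\psi(\omega)>0}\int_0^{(t/\psi(\omega))^{(n-1)/k}}g(\rho^{1/(n-1)}\omega)\,d\rho\,d\omega .$$

The inner integral is a concave nondecreasing function of $t^{(n-1)/k}$, so it is concave in $t>0$. The same applies to $-\psi$, which proves unimodality. The kernel $\psi_k$ satisfies the hypotheses with $n=k$ by (1, Theorem B.3). □

**B. Robustness.** In 1979, Bickel and Lehmann (8) called $G$ more spread out than $F$ if every difference of two quantiles is at least as large under $G$. Generating both samples from the same uniform variables then makes $V_n$ at least as large under $G$. Thus every $\sqrt{v_{n,\epsilon}}$ is a measure of spread in their sense. The next theorem shows that the breakdown point is $\min(\epsilon,1-\epsilon)$, even when the whole sequence is treated as one statistic.

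**Theorem B.1.** *Let $F$ be continuous and let $H=(1-\eta)F+\eta C$, where $C$ is an arbitrary distribution. If $\eta<\min(\epsilon,1-\epsilon)$, then $v_{n,\epsilon}(H)$ lies in a compact subinterval of $(0,\infty)$ that depends on neither $n$ nor $C$. If $\eta>\min(\epsilon,1-\epsilon)$, no such interval exists for any single $n$. If $F$ is also unimodal, each $v_{n,\epsilon}$ is weakly continuous at $F$.*

*Proof.* If $\eta<\epsilon$, choose an interval, of length $\ell$ say, whose $F$-probability is at least $(1-\epsilon)/(1-\eta)$. With $H$-probability at least $(1-\epsilon)^n$ it contains all $n$ observations. Hence $v_{n,\epsilon}(H)\le\ell^2/2$.

Now let $\eta<1-\epsilon$. If $V_n\le v$, then $\sum_{j\ne i}(X_j-X_i)^2\le2(n-1)v$ for some $i$. Markov's inequality gives, for $z>0$,

$$P_H(V_n\le v)\le n\lambda^{n-1},\qquad \lambda=e^{2zv}\Big(\eta+\sup_aE_Fe^{-z(X-a)^2}\Big).$$

The supremum tends to zero as $z\to\infty$, because $F$ is continuous. Choose $z$ and then $v>0$ so that $\lambda<1-\epsilon$. The bound is then below $(1-\epsilon)^n$ for all $n\ge n_0$, with $n_0$ independent of $C$.

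For $n<n_0$, note that $V_n\le v$ forces all observations to lie within $d=\sqrt{2(n-1)v}$ of one another. Therefore $P_H(V_n\le v)\le\eta^n+\sup_xF([x-d,x+d])$, which is below $(1-\epsilon)^n$ for small $v$. This proves the uniform lower bound.

If $\eta>1-\epsilon$, a point mass $C$ gives $v_{n,\epsilon}(H)=0$. If $\eta>\epsilon$, take $C$ uniform on $[-\ell,\ell]$ and let $\ell\to\infty$. For each fixed $v$, $\limsup P_H(V_n\le v)\le(1-\eta)^n$, so $v_{n,\epsilon}(H)\to\infty$.

Finally, the law of $V_n$ depends weakly continuously on the parent distribution. For unimodal $F$, Theorem A.1 applied to $V_n^{(n-1)/2}$ shows that the quantiles of $V_n$ are unique. They are therefore weakly continuous at $F$. □

*Remark.* For continuous unimodal $F$, it follows that $v_{n,\epsilon}$ of the empirical distribution is a strongly consistent estimator of $v_{n,\epsilon}(F)$.

**C. Peaks of the smoothed density.** From now on every distribution has a density. Put

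$$\Phi(a,z)=Ee^{-z(X-a)^2},\qquad K=\log\Phi .$$

The function $\Phi$ is holomorphic for $a\in\mathbb C$ and $\operatorname{Re}z>0$. For real $a$ and $z>0$, the *tilted law* is $e^{-z(x-a)^2-K(a,z)}F(dx)$. Under it, $(X-a)^2$ has mean $w=-K_z$ and variance $K_{zz}>0$. Differentiating twice in $a$ gives

$$K_{aa}=-2z(1-2zw)\quad\text{whenever }K_a=0. \tag*{[1]}$$

Call $(a,z)$ a *peak* if $K_a=0$ and $K_{aa}<0$. Call $w$ its *width* and $-zw-K$ its *level*. The level is the Kullback–Leibler divergence of the tilted law from $F$, so it is nonnegative.

By the implicit function theorem, each peak lies on an analytic *branch* $(a(z),z)$ of peaks. Along it, set

$$\Lambda(z)=K(a(z),z),\qquad b(z)=\frac{K_{aaaa}}{8K_{aa}^2}-\frac{5K_{aaa}^2}{24K_{aa}^3}.$$

Then $\Lambda'=-w$ and $\Lambda''=K_{zz}-K_{az}^2/K_{aa}>0$. The width can therefore serve as the parameter of the branch. Write $J(w)=-zw-\Lambda(z)$ for the level, so that

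$$J'(w)=-z,\qquad J''(w)=1/\Lambda''(z)>0.$$

The functions $J$ and $\Lambda$ determine each other locally, and the level increases strictly with $z$.

**Theorem C.1.** *If $F$ is unimodal, then for every $c>0$ there is a peak $(a_0,z_0)$ of level $c$ such that $a_0$ is the unique global maximizer of $\Phi(\cdot,z_0)$. For an arbitrary density, the same holds for all sufficiently small $c>0$.*

*Proof.* As $z\to0$, the function $\alpha\mapsto\Phi(\alpha/\sqrt z,z)=Ee^{-(\sqrt zX-\alpha)^2}$ converges uniformly to $e^{-\alpha^2}$, together with its first two derivatives. For small $z$ the global maximizer is thus unique and is a peak. These peaks form a branch, along which the level lies between $0$ and $-K(0,z)$ and so tends to zero. This proves the second assertion.

Let $F$ be unimodal, with mode zero after a translation. By Khintchine's theorem (17), $X$ has the law of $UZ$, where $U$ is uniform on $(0,1)$ and independent of $Z$. Put $g(x)=e^{-z(x-a)^2}$. Integrating the derivative of $ug(uZ)$ over $0<u<1$ gives

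$$E[g(X)+Xg'(X)]=Eg(Z)>0 .$$

If $K_a=0$, then $Eg'(X)=0$, and the left side equals $(1-2zw)\Phi$. By [1], every critical point of $\Phi(\cdot,z)$ is a strict local maximum. Since $\Phi$ vanishes as $|a|\to\infty$, there is exactly one, and the branch extends over all $z>0$.

It remains to show that the level $I$ tends to infinity with $z$. Since $zw<1/2$, the tilted law gives probability at least $1/2$ to $[a-z^{-1/2},a+z^{-1/2}]$. Its density with respect to $F$ is at most $e^{-K}\le e^{I+1/2}$. The $F$-probability of that interval tends to zero uniformly in $a$, so $I\to\infty$. □

The next theorem recovers a distribution from a short piece of one branch. Recovery from a curve in Gaussian scale space is the idea of the fingerprint theorems of Yuille and Poggio (18). Reading asymmetry from a correction term has a parallel in the semiclassical inverse problem of Colin de Verdière (19).

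**Theorem C.2.** *If a branch of $F$ and a branch of $G$ have the same $\Lambda$ and the same $b$ on an open interval, then $F$ and $G$ are equivalent.*

*Proof.* The function $u(a,t)=(2\pi t)^{-1/2}\Phi(a,1/(2t))$ is the density of $F*N(0,t)$, and it satisfies $\partial_tu=\frac12\partial_a^2u$. Let $m(t)=a(1/(2t))$ and $u_j(t)=(\partial_a^ju)(m(t),t)$. Then $u_1=0$, the height $M=u_0$ is determined by $\Lambda$, and the chain rule gives

$$u_{j+2}=2(u_j'-m'u_{j+1}),\qquad j\ge0. \tag*{[2]}$$

Put $\kappa=-K_{aa}=-2M'/M>0$. From [2],

$$K_{aaa}=\frac{u_3}M=2\kappa m',\qquad K_{aaaa}=\frac{u_4}M-3\kappa^2=\frac{4M''}M-4\kappa m'^2-3\kappa^2 .$$

Consequently

$$b=\frac{M''}{2M\kappa^2}-\frac38+\frac{m'^2}{3\kappa}.$$

The two branches therefore have the same $m'^2$. By analyticity, $m_G'=m_F'$ throughout the interval or $m_G'=-m_F'$ throughout. After reflecting and translating $G$ as needed, $m_G=m_F$.

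By [2], all the $u_j$ now agree. For a fixed $t$ in the interval, the entire functions $u_F(\cdot,t)$ and $u_G(\cdot,t)$ have the same Taylor series at $m(t)$. Thus $F*N(0,t)=G*N(0,t)$, and taking characteristic functions gives $F=G$. □

**D. The lower tail of the variance kernel.** In 1960, Bahadur and Ranga Rao (20) obtained complete asymptotic expansions for large deviations of a sum. An expansion of this kind is needed for $S_n$. It is derived by integrating over a trial center $a$; compare the integral representations of Royen (21). Define

$$T_a=\sum_{i=1}^n(X_i-a)^2=S_n+n(\bar X-a)^2,\qquad R(a,w)=\sup_{z>0}\,[-zw-K(a,z)].$$

The function $R$ is lower semicontinuous. Since $R(a,w)\ge-w-K(a,1)$, it tends to infinity as $|a|\to\infty$, locally uniformly in $w$.

Three standard results will be used.

1. Chernoff's theorem (22) states that $P(T_a\le nw)\le e^{-nR(a,w)}$ and that $n^{-1}\log P(T_a\le nw)\to-R(a,w)$.
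2. The uniform Bahadur–Rao theorem for nonlattice summands (20, 23) applies when the supremum defining $R(a,w_0)$ is attained. It implies that $P(T_a\le nw)$ lies between two positive multiples of $n^{-1/2}e^{-nR(a,w)}$, for large $n$ and uniformly for $w$ near $w_0$.
3. The saddle point method (24) applies to $\int e^{n\varphi}g$ over a compact contour, with $\varphi,g$ holomorphic, when $\operatorname{Re}\varphi$ has a unique nondegenerate maximum at an interior point $x_0$ with $\varphi'(x_0)=0$. The integral is $e^{n\varphi(x_0)}\sqrt{-2\pi/(n\varphi''(x_0))}$ times an asymptotic series in $1/n$ with leading term $g(x_0)$. The coefficients are polynomials in $1/\varphi''(x_0)$ and the derivatives of $\varphi,g$ at $x_0$. The expansion is locally uniform in analytic parameters.

**Theorem D.1.** *Let $w_0,c>0$. Suppose that $\{a:R(a,w_0)\le c\}$ consists of $r\ge0$ points $a_1,\ldots,a_r$, and that each belongs to a peak $(a_j,z_j)$ of width $w_0$ and level $c$. Let $\Lambda_j,J_j,b_j$ be the functions of its branch. Then there are $\theta>0$, a neighborhood of $w_0$, and real analytic functions $c_{jl}$ on it such that, for every $L\ge1$, uniformly in that neighborhood,*

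$$P(S_n\le nw)=\sum_{j=1}^r\frac1{\sqrt n}\exp\Big\{-nJ_j(w)+\sum_{l=0}^{L-1}\frac{c_{jl}(w)}{n^l}+O(n^{-L})\Big\}+O(e^{-n(c+\theta)}). \tag*{[3]}$$

*With $z=-J_j'(w)$, the function $c_{j1}(w)-b_j(z)$ is determined by $\Lambda_j$ alone, and*

$$e^{2c_{j0}(w)}=\frac{J_j''(w)}{2\pi z^2(1-2zw)}. \tag*{[4]}$$

*Proof.* The variable $S_n$ has no atoms, and $\int(q-T_a)_+^{-1/2}da=\pi/\sqrt n$ when $S_n<q$. Hence

$$P(S_n\le q)=\frac{\sqrt n}\pi\int E(q-T_a)_+^{-1/2}\,da, \tag*{[5]}$$

where $x_+^{-1/2}=0$ for $x\le0$. Take small disjoint compact intervals $A_j$ centered at the $a_j$.

*Centers outside the intervals.* Their contribution to [5], at $q=nw$, is at most the probability that $T_a<nw$ for some $a\notin\bigcup A_j$. Let $B$ be the complement of the open middle halves of the $A_j$. By the semicontinuity and growth of $R$, there are $w_1>w_0$ and $\theta>0$ with $R(a,w_1)\ge c+\theta$ on $B$.

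The triangle inequality gives $\sqrt{T_{a'}}\le\sqrt{T_a}+\sqrt n\,|a'-a|$. So for $w$ near $w_0$, the event in question implies $T_{a'}\le nw_1$ for all $a'$ in some subinterval of $B$ of a fixed positive length. Its probability is at most a constant times

$$\int_Be^{-nR(a,w_1)}da\le e^{-(n-1)(c+\theta)}e^{w_1}\int\Phi(a,1)\,da=O(e^{-n(c+\theta)}).$$

*Smoothing.* Let $h=\pm e^{-\sqrt n}$. By monotonicity, $P(S_n\le nw)$ lies between the two averages $h^{-1}\int_{nw}^{nw+h}P(S_n\le q)\,dq$. It suffices to prove [3] for both. Fix $j$ and drop the subscript. Put $z=-J'(w)$ and $\zeta=z+i\tau$. Laplace inversion gives

$$2\sqrt{x_+}=\frac1{2\sqrt\pi}\int_{\mathbb R}e^{\zeta x}\zeta^{-3/2}d\tau .$$

The contribution of $A$ to the average is therefore the absolutely convergent integral

$$\frac{\sqrt n}{2\pi^{3/2}}\int_{\mathbb R}e^{n\zeta w}\,\zeta^{-1/2}\,\frac{e^{\zeta h}-1}{\zeta h}\int_A\Phi(a,\zeta)^n\,da\,d\tau. \tag*{[6]}$$

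*Large $|\tau|$.* The ratio $\Phi(a,\zeta)/\Phi(a,z)$ is the characteristic function, at $-\tau$, of $(X-a)^2$ under the tilted law. When $(a,z)$ ranges over a compact set, the corresponding densities form a compact subset of $L^1$. By the Riemann–Lebesgue lemma and compactness, for each $\tau_0>0$ the modulus of the ratio is at most some $\rho<1$ on $|\tau|\ge\tau_0$. Also $\Phi(a,z)\le e^{\Lambda(z)}$ on the small interval $A$. This part of [6] is thus $O(\sqrt n\,e^{\sqrt n}\rho^ne^{-nJ(w)})$, which is negligible to every order.

*Small $|\tau|$.* Here $(e^{\zeta h}-1)/(\zeta h)=1+O(e^{-\sqrt n})$. If $\tau_0$ and the neighborhood of $w_0$ are small, the branch $a(\zeta)$ is holomorphic and stays close to the center of $A$. Move $A$ vertically so that it passes through $a(\zeta)$. On the new segment $\operatorname{Re}K(\cdot,\zeta)$ is strictly concave with maximum at $a(\zeta)$, and the two short connecting segments are exponentially negligible. The saddle point method gives, uniformly and to every order,

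$$\int_A\Phi(a,\zeta)^nda\sim\sqrt{\frac{2\pi}{n\kappa(\zeta)}}\;e^{n\Lambda(\zeta)}\Big(1+\frac{b(\zeta)}n+\cdots\Big).$$

The coefficients are holomorphic, and the first is the usual Laplace correction $b$. By [1], $\kappa(\zeta)=2\zeta(1+2\zeta\Lambda'(\zeta))$.

Insert this in [6]. The phase $\zeta w+\Lambda(\zeta)$ is stationary at $\tau=0$, where it has value $-J(w)$ and second $\tau$-derivative $-\Lambda''(z)<0$. A second application of the saddle point method gives

$$\frac{e^{-nJ(w)}}{\sqrt{\pi nz\kappa(z)\Lambda''(z)}}\Big(1+\frac{b(z)+\tilde b(z)}n+\cdots\Big).$$

The term $\tilde b$ comes from the phase and the amplitude $(\zeta\kappa(\zeta))^{-1/2}$, so it depends only on $\Lambda$. All coefficients are analytic in $w$, and they are real because [6] is real. Taking the logarithm of the series proves [3], [4] and the assertion about $c_{j1}$. □

**E. One quantile from each kernel distribution.** Only one value of the distribution function in [3] is known for each $n$, and the points at which it is known converge. What makes this enough is the factor $n^{-1/2}$. It displaces the quantile from its limit by a multiple of $(\log n)/n$, and different monomials in $(\log n)/n$ and $1/n$ cannot cancel.

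*Proof of Theorem 1.* Put $c=-\log(1-\epsilon)$. Under (a), or under (b) with $\epsilon_0(F)$ small enough, Theorem C.1 supplies a peak $(a_0,z_0)$ of $F$ of level $c$ at the unique global maximizer. Let $w_0$ be its width, and put $w_n=(n-1)v_{n,\epsilon}(F)/n$. For $n$ in an infinite set, to which all limits below refer,

$$P_F(S_n\le nw_n)=P_G(S_n\le nw_n)=e^{-nc}. \tag*{[7]}$$

*Step 1: the position of the quantile.* For $a\ne a_0$,

$$R_F(a,w_0)\ge-z_0w_0-K_F(a,z_0)>c,$$

while $R_F(a_0,w_0)=c$ by concavity in $z$. So [3] holds for $F$ with a single term; denote its functions by $J$ and $c_l$. Since $J$ is strictly decreasing and $J(w_0)=c$, [7] implies $w_n\to w_0$. It then gives $J(w_n)=c-(\log n)/(2n)+O(1/n)$, and hence

$$\delta_n:=w_n-w_0=\frac{\log n}{2z_0n}+O(1/n). \tag*{[8]}$$

*Step 2: Theorem D.1 applies to $G$.* In this step $K$ and $R$ refer to $G$. Since $S_n\le T_a$ and eventually $w_n>w_0$, [7] and Chernoff's theorem give $R(a,w_0)\ge c$ for every $a$.

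Suppose that $R(a,w_0)=c$. Then $P_G((X-a)^2<w_0)>0$, since otherwise the absence of atoms would make $R(a,w_0)$ infinite. The concave function $-zw_0-K(a,z)$ therefore tends to $-\infty$ as $z\to\infty$. It tends to $0$ as $z\to0$, so it attains its supremum $c$ at some $z>0$.

Since $K_{zz}>0$, the function $R$ is analytic near $(a,w_0)$, with $R_a=-K_a$ and $R_w=-z$. As $a$ minimizes $R(\cdot,w_0)$, it follows that $K_a(a,z)=0$. The Bahadur–Rao bound and [8] now give, for positive constants $C_1,C_2$,

$$e^{-nc}\ge P_G(T_a\le nw_n)\ge C_1n^{-1/2}e^{-nR(a,w_n)}\ge C_2\,e^{-nc}\,n^{(z/z_0-1)/2}.$$

Thus $z\le z_0$, and so $2zw_0\le2z_0w_0<1$. By [1], $(a,z)$ is a peak, of width $w_0$ and level $c$.

Moreover $R_{aa}=-K_{aa}+K_{az}^2/K_{zz}>0$ there, so $a$ is an isolated minimizer. The set of such points is compact and hence finite. Therefore [3] holds for $G$, with peaks $(a_j,z_j)$ satisfying $z_j\le z_0$. By [7], $r\ge1$.

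*Step 3: only one peak of $G$ contributes.* Put $p_j=\exp\{c_{j0}(w_0)-c_0(w_0)\}$. Divide the expansion for $G$ by that for $F$ at $w=w_n$, and use [7] and [8]:

$$1=\sum_{j=1}^rp_j\exp\Big\{(z_j-z_0)n\delta_n+\tfrac12\big(J''(w_0)-J_j''(w_0)\big)n\delta_n^2+O\Big(\frac{\log n}n\Big)\Big\}. \tag*{[9]}$$

A term with $z_j=z_0$ equals $p_j+O((\log n)^2/n)$. A term with $z_j<z_0$ is positive and of exact order $n^{-\gamma}$, where $\gamma=(1-z_j/z_0)/2\in(0,1/2)$. Taking limits shows that the $p_j$ of the first kind sum to one. The terms of the second kind would then have to be $O((\log n)^2/n)$, so there are none.

Hence every $z_j$ equals $z_0$, and $\sum p_j=1$. By [4], $J_j''(w_0)=p_j^2J''(w_0)$. Since $n\delta_n^2$ has exact order $(\log n)^2/n$, its coefficient in [9] must vanish:

$$\sum_{j=1}^rp_j(1-p_j^2)=0 .$$

Each $p_j$ lies in $(0,1]$, so each equals one, and $r=1$.

*Step 4: the two expansions coincide.* Put $D_0=J-J_1$ and $D_{l+1}=c_{1l}-c_l$ for $l\ge0$. Take logarithms in [7] and divide by $n$. For every $L\ge1$,

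$$\sum_{l=0}^LD_l(w_0+\delta_n)\,n^{-l}=O(n^{-L-1}). \tag*{[10]}$$

Write $D_l(w_0+\delta)=\sum_id_{il}\delta^i$, and note that $d_{00}=0$. Suppose that some $d_{il}$ is nonzero, and let $L\ge1$ be the least value of $i+l$ for which this happens. The left side of [10] is then

$$n^{-L}\Big\{\sum_{i=0}^Ld_{i,L-i}\,(n\delta_n)^i+o(1)\Big\}.$$

The sum is a nonzero polynomial evaluated at $n\delta_n$, and $n\delta_n\to\infty$ by [8]. It cannot tend to zero, which contradicts [10].

Every $D_l$ therefore vanishes near $w_0$. From $D_0=0$, the two branches have the same $J$ and hence the same $\Lambda$. From $D_2=0$ and Theorem D.1, they have the same $b$. Theorem C.2 shows that $F$ and $G$ are equivalent. □

**F. Finitely many terms.** The word "infinitely" cannot be removed from Theorem 1, even if entire kernel distributions are known. The construction uses separated frequency bands, a device familiar from the study of higher-order correlations (25).

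**Theorem F.1.** *For every $N\ge2$ there are two inequivalent continuous, symmetric, unimodal distributions under which every translation invariant statistic of at most $N$ observations has the same law.*

*Proof.* Let $s(x)=(\sin(x/4)/x)^4$ and $k(x)=s(x-1)+s(x+1)$. The even function $k$ lies between two positive multiples of $(1+x^2)^{-2}$, and its Fourier transform is supported in $[-1,1]$. Let $g(x)=C\int_{|x|}^\infty yk(y)\,dy$, normalized to be a density. Since $g'(x)=-Cxk(x)$, its Fourier transform is also supported in $[-1,1]$.

Take a nonzero real even Schwartz function $\beta$ with Fourier transform supported in $[-1,1]$. Let $\omega>N$, and put

$$f_\pm(x)=g(x)\pm\delta\beta(x)\cos\omega x .$$

The derivative of $\beta(x)\cos\omega x$ is an odd Schwartz function, so it is $O(|x|k(x))$. For small $\delta>0$, both $f_\pm$ therefore decrease to zero in $|x|$, and both integrate to one. They are distinct and symmetric about zero, hence inequivalent.

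Their characteristic functions $\phi_\pm$ agree on $[-1,1]$, have opposite signs on the two bands $\pm\omega+[-1,1]$, and vanish elsewhere. The joint law of the differences of $n\le N$ observations is determined by $\prod_i\phi_\pm(\xi_i)$ on $\sum_i\xi_i=0$. Because $\omega>n$, a nonzero product has equally many $\xi_i$ in each outer band. The number of sign changes is even, so the two products agree. □

## Discussion

Lee (1) sought a standard robust counterpart of the central moments and identified the kernel distributions as the place to look. For continuous unimodal distributions, the results above support that proposal in two ways. The central moment kernel distributions have exactly the shape that was anticipated. Moreover, one quantile from each variance kernel distribution gives a sequence with breakdown point one half that determines the distribution up to equivalence. Families of robust functionals that separate distributions can also be manufactured, for instance by integrating a dense set of bounded functions after robust standardization. The sequence here consists of ordinary measures of spread, requires no preliminary estimate, and keeps its determining power in every infinite subsequence.

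Theorem 1 is a statement about identification, as is determinacy in the classical moment problem. It does not give a stable inversion. The mean and the variance are not weakly continuous on the unimodal class, so they cannot be continuous functions of the sequence under termwise convergence. Thus the obstacle to consistent robust estimation of moments for unimodal distributions lies in this instability, since the robust variances themselves lose only location and orientation.

Two questions are not settled here. The first is whether $\epsilon=1/2$ works for every density; a multimodal $F$ may have several contributing centers, or degenerate ones. The second is whether the competitor $G$ may be singular, in which case the expansion [3] is not available.
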